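# The Worst-Case Inherent Error of Bounded Advantage Learning Is Quadratic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded Advantage Learning (BAL) passes the two log-policy terms of Munchausen value iteration through bounding functions $f$ and $g$, with the aim of reducing the error inherent to gap-increasing operators. We determine the worst-case order of this error as the horizon $H$ grows, for tabular BAL with $n$ actions, a fixed temperature $\alpha$, and monotone 1-Lipschitz bounding functions. Without bounding, the asymptotic policy loss is $O(H)$ at every reward scale. For any bounded $f$ and $g$, we construct a four-state MDP with rewards of order $H$ on which error-free BAL, started at zero, loses $\Omega(H^2)$ at every late iteration. Among pairs bounded by $c$, the best possible coefficient of $H^2$ is $\alpha\log(1+(n-1)e^{-c/\alpha})$ up to an absolute factor. Hard clipping attains it, and the factor tends to one as $n$ grows. Bounding only the Munchausen term also gives quadratic loss, provided $f\not\equiv0$, $n\ge3$ and its coefficient is at least $1/2$. Finally, for $c>\alpha\log n$, a state-dependent shift inside the Munchausen clip keeps that term bounded and restores an $O(H)$ loss.

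## 1 INTRODUCTION

Regularized value iteration underlies many reinforcement learning algorithms. Munchausen Value Iteration (M-VI) implements Kullback-Leibler (KL) and entropy regularization by adding two log-policy terms to the Bellman target (Vieillard et al., 2020b). These terms can be large, so implementations bound them.

Iwaki (2025) studied this practice under the name BAL and showed that it substantially helps an actor-critic method. His Proposition 2 bounds the policy loss of error-free BAL by roughly $H^2$ times an *inherent error*, where $H=1/(1-\gamma)$. His Corollary 1 argues that bounding decreases this error. The optimal design of the bounding functions was left open.

Error-free M-VI has asymptotic loss $O(H)$, so one might expect the $H^2$ to be an artifact of the analysis. In this study, we show that it is real and that the bounding itself causes it.

**Related Works.** Approximate value iteration has a tight $H^2$ error bound (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). In those examples an adversary supplies the errors, and a falling value estimate lures the policy into a costly self-loop. We borrow the self-loop, but our iterations need no external errors. KL regularization and gap-increasing are known to improve error propagation (Kozuno et al., 2019; Vieillard et al., 2020a). Zhang et al. (2022) proved the upper bound for clipped advantage learning that Iwaki (2025) generalizes. Our upper bound makes the monotonicity argument of Bellemare et al. (2016) quantitative.

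For $f=g\equiv0$, BAL is Boltzmann value iteration. Asadi and Littman (2017) exhibited multiple fixed points for it, and Pan et al. (2020) bounded its value error by $\alpha H\log n$. Such results do not reveal the loss studied here, because every fixed point of BAL with bounded $f$ has loss $O(H)$. We know of no earlier quadratic lower bound for these iterations without errors.

**Contributions.** (1) We prove an upper bound whose leading coefficient, for hard clipping, decreases with the clipping level. (2) We prove a matching lower bound for every bounded pair $(f,g)$, which solves the design problem for this criterion up to a constant. (3) We prove a quadratic lower bound when only $f$ is bounded, under the restrictions in Theorem 3. (4) We show that renormalizing the clipped policy removes the quadratic term when $c>\alpha\log n$ and the entropy bonus is left intact.

## 2 PRELIMINARY

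**MDP.** We consider finite MDPs with $n\ge2$ actions, kernel $P$, rewards $|R|\le R_{\max}$ and discount $\gamma\in(0,1)$. The unregularized values are $V^\pi$ and $V^*$. We write $\langle\cdot,\cdot\rangle$ for the dot product over actions, $\mathcal H$ for entropy, and $\mathbb L^\alpha\Psi=\alpha\log\sum_a e^{\Psi(\cdot,a)/\alpha}$.

**BAL.** Call $h:(-\infty,0]\to(-\infty,0]$ *admissible* if it is non-decreasing and 1-Lipschitz with $h(0)=0$. Then $x\le h(x)\le0$. Put $c_h=\sup|h|$. Examples are the identity $I$, the hard clip $\mathrm{clip}_c(x)=\max(x,-c)$, and the functions $\max(x/10,-1)$ and $\tanh(x/10)$ favored by the experiments of Iwaki (2025).

Fix $\alpha>0$, $\beta\in[0,1)$ and admissible $f,g$. Given $\Psi_k$, define
$$V_k=\mathbb L^\alpha\Psi_k,\qquad A_k=\Psi_k-V_k=\alpha\log\pi_{k+1},\qquad U_k=\langle\pi_{k+1},\Psi_k-g(A_k)\rangle .$$
BAL is the recursion
$$\Psi_{k+1}=R+\gamma PU_k+\beta f(A_k)+\epsilon_{k+1}.\tag{1}$$
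It is *exact* if all $\epsilon_k=0$. We have $U_k=V_k-E_k$, where $E_k=E(\pi_{k+1})$ and
$$E(\pi)=\langle\pi,\,g(\alpha\log\pi)-\alpha\log\pi\rangle\in[0,\alpha\mathcal H(\pi)]$$
is the entropy bonus withheld by $g$.

**Inherent error.** Let $\mathcal L(f,g)$ be the supremum of $\limsup_k\|V^*-V^{\pi_k}\|_\infty$ over finite MDPs with $n$ actions and discount $\gamma$, for exact BAL with $\Psi_0=0$. Asymptotic statements refer to $\gamma\to1$ with $\alpha,n,f,g$ fixed. The coefficient $\beta$ may depend on $\gamma$, as in Iwaki's choice $\beta=1-(1-\gamma)^2$.

M-VI is the case $f=g=I$. It solves the MDP regularized with entropy weight $\tau=(1-\beta)\alpha$ (Vieillard et al., 2020a,b), so
$$\mathcal L(I,I)\le H\tau\log n .$$
The $\tau$-regularized loss used by Iwaki (2025) differs from ours by at most $H\tau\log n$. Our quadratic bounds therefore hold for it too.

## 3 BOUNDED BONUS TERMS AS A SOURCE OF ERROR

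This section describes the mechanism informally.

Take two states that hand their values to each other at every iteration. A state with a nearly deterministic policy passes on the value it receives. A state with a stochastic policy can pass on less, because $g$ withholds its entropy bonus. Suppose the states alternate between these two roles. Then one stream of values is reduced at every iteration and the other is not, so their difference grows to order $H$. A transition probability of order $1/H$ converts this difference into a constant action gap, which sustains the alternation.

Now add a state that can either enter this pair or wait. The estimated value of entering falls by order $H$ in one iteration, while the estimated value of waiting is one iteration out of date. The policy accepts a waiting cost of order $H$ per step and pays it for about $H$ steps.

The relevant quantity is thus the largest one-step *drop* of the value estimate,
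$$\delta_k=\max_s\,(U_{k-1}-U_k)(s).$$

## 4 ANALYSIS

All proofs are in Appendix A. They do not use the results of Iwaki (2025).

### 4.1 Upper Bound

For admissible $h$, let
$$\omega_h=\sup_\pi\mathbb L^\alpha\big(h(\alpha\log\pi)\big)\in[0,\alpha\log n].$$
This measures how far the bounded policy $e^{h(\alpha\log\pi)/\alpha}$ is from summing to one. We have $\omega_I=0$. Since $\sum_a\max(\pi_a,e^{-c/\alpha})$ is convex in $\pi$,
$$\omega_{\mathrm{clip}_c}=\alpha\log(1+m),\qquad m:=(n-1)e^{-c/\alpha}.$$

**Theorem 1.** *Let $f,g$ be admissible with $c_f<\infty$. On every finite MDP and from every $\Psi_0$, exact BAL satisfies*
$$\limsup_k\|V^*-V^{\pi_k}\|_\infty\le H^2\Big(\omega_g+\min\{\beta\omega_f,\ \beta c_f,\ \alpha\log2\}\Big)+H(c_f+2\alpha\log n).$$
*At a fixed point, the second term alone bounds the loss.*

In Iwaki's analysis, the coefficient of $H^2$ contains a cross term bounded by $c_f$, which favors tight bounds. For hard clipping, the coefficient in Theorem 1 instead decays exponentially in $c/\alpha$.

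### 4.2 Bounding Both Terms

For $p\in(0,1)$, let $\pi^p=(1-p,\frac p{n-1},\dots,\frac p{n-1})$, and define
$$\Gamma(f,g)=\sup_{0<p<1}\Big\{E(\pi^p)+\alpha\log(1-p)+f\big(\alpha\log(1-p)\big)\Big\}.$$

**Theorem 2.** *Let $f,g$ be admissible with $c_f<\infty$, and let $0<\varepsilon<\Gamma(f,g)$. There are $\gamma_0<1$ and $\sigma>0$ with the following property. For all $\gamma\ge\gamma_0$ and $\beta\in[0,1)$, there is a four-state MDP with $R_{\max}\le2H\varepsilon$ on which BAL with $\Psi_0=0$ satisfies*
$$\|V^*-V^{\pi_k}\|_\infty\ge H^2\varepsilon\quad\text{for all large }k.$$
*This holds for exact BAL and for every error sequence with $\|\epsilon_k\|_\infty\le\sigma$.*

The loss is at least $HR_{\max}/2$, a constant fraction of the whole value range. Since $\sigma$ does not shrink with $H$, the behavior survives persistent small perturbations.

**Corollary 1.** *Let $0\le c<\infty$ and $m=(n-1)e^{-c/\alpha}$.*

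*(a) For all admissible $f,g$ with $c_f<\infty$ and $c_g\le c$,*
$$\liminf_{\gamma\to1}\frac{\mathcal L(f,g)}{H^2}\ge\frac\alpha{50}\log(1+m).$$
*If $m>e$, the left side is also at least $\alpha(\log m-1-2\log\log m)$.*

*(b) For $f=g=\mathrm{clip}_c$,*
$$\limsup_{\gamma\to1}\frac{\mathcal L(f,g)}{H^2}\le\alpha\min\{2\log(1+m),\ \log(2+2m)\}.$$

*(c) If $f=g$ is $\max(x/10,-1)$ or $\tanh(x/10)$, then for every $\alpha$ the lower and upper limits of $\mathcal L(f,g)/H^2$ lie in $[\frac15\alpha\log n,\ \alpha\log(2n)]$.*

Among pairs bounded by $c$, hard clipping is therefore optimal within a factor of 100, and within $1+o(1)$ as $m\to\infty$. The slowly saturating functions in (c) have the worst possible order, $\alpha H^2\log n$.

Iwaki's Corollary 1 does not conflict with this. It compares error terms evaluated at the same advantage function, whereas bounded and unbounded iterations generate different advantages.

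### 4.3 Bounding Only the Munchausen Term

Munchausen-DQN uses $f=\mathrm{clip}_c$ and $g=I$. Here $E\equiv0$, so Theorem 2 does not apply. A different mechanism, of period three, still produces quadratic loss.

**Theorem 3.** *Let $g=I$, and assume one of the following.*

*(i) $n\ge3$, and $f$ is admissible with $0<c_f<\infty$.*

*(ii) $n\ge2$, and $f=\mathrm{clip}_c$ with $\alpha\log2\le c<\infty$.*

*There are $\varepsilon>0$, $\gamma_0<1$ and $C$, depending only on $f,\alpha,n$, with the following property. For all $\gamma\ge\gamma_0$ and $\beta\in[1/2,1)$, there is an MDP with at most $C$ states and $R_{\max}\le CH$ on which exact BAL with $\Psi_0=0$ satisfies $\|V^*-V^{\pi_k}\|_\infty\ge H^2\varepsilon$ for all large $k$. In case (ii), one can take $\varepsilon=10^{-4}\alpha\min(1,m)$.*

In case (ii), Theorem 1 gives the matching coefficient $\alpha\min(1,m)$. Together, Theorems 1–3 classify all admissible pairs in which $f$ is bounded and $g$ is bounded or equal to $I$. For $n\ge3$ and $\beta\ge1/2$, every such pair has $\mathcal L=\Theta(H^2)$, except for soft value iteration $(f,g)=(0,I)$.

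In the MDP of Theorem 3, $V_k$ does not converge. This contradicts the case $g=I$ of Proposition 1 in Iwaki (2025). Step (e) in the proof of its convergence lemma relies on $\Psi_k=R+\gamma PV_{k-1}+\beta\alpha\log\pi_k$, which fails once $f$ alters its argument.

### 4.4 Removing the Quadratic Term

For $g=I$, the proof of Theorem 1 shows that drops die out if the Munchausen term $M(\pi)$ satisfies
$$\langle\pi,M(\pi')\rangle\le\langle\pi,M(\pi)\rangle\quad\text{for all }\pi,\pi'.$$
This says that $M$ is a *proper scoring rule* (Gneiting and Raftery, 2007). With three or more outcomes, a smooth proper rule that depends only on the probability of the realized outcome must be affine in its logarithm (see Bernardo, 1979). This suggests giving up pointwise dependence rather than boundedness.

Let $c>\alpha\log n$. For a full-support distribution $\pi$, define
$$\tilde\pi(a)=\max\{\nu\pi(a),\,e^{-c/\alpha}\},$$
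where $\nu\in(0,1]$ makes $\tilde\pi$ sum to one. This is the KL projection onto a truncated simplex, familiar from online learning (Herbster and Warmuth, 2001). The resulting term
$$\alpha\log\tilde\pi=\mathrm{clip}_c(\alpha\log\pi+\alpha\log\nu)\in[-c,0]$$
is the hard clip with a state-dependent shift.

**Theorem 4.** *Let $\alpha\log n<c<\infty$ and $\beta\in[0,1)$. Consider*
$$\Psi_{k+1}=R+\gamma PV_k+\beta\alpha\log\tilde\pi_{k+1}.$$
*On every finite MDP and from every $\Psi_0$, the sequence $V_k$ converges, and*
$$\limsup_k\|V^*-V^{\pi_k}\|_\infty\le H\Big(\tau\log n+\beta\alpha\log\frac1{1-m}\Big).$$

For $m\le1/2$ and $\beta\ge1/2$, the shift thus reduces the cost of clipping from $\Theta(\alpha mH^2)$ to $O(\alpha mH)$.

## 5 CONCLUDING REMARKS

We showed that the quadratic horizon dependence in the inherent error of BAL cannot be removed by any choice of bounded admissible functions. Hard clipping has the best leading coefficient up to a constant. A renormalized clip of the Munchausen term avoids the quadratic term altogether.

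**Limitations.** First, our results concern synchronous tabular updates with fixed $\alpha$, and they do not dispute the empirical benefit of bounding. Second, the lower bounds are asymptotic in $H$ and use rewards of order $H$, as do the classical examples for approximate value iteration. When $c\gg\alpha\log n$, as in Munchausen-DQN, the coefficient for hard clipping is exponentially small. Third, we prove robustness to perturbations only for Theorem 2. Lastly, we do not treat $f=I$ with bounded $g$.

## A PROOFS

Dividing rewards and values by $\alpha$, and replacing each bounding function $h$ by $h(\alpha\,\cdot)/\alpha$, we assume $\alpha=1$. Write $q_k=R+\gamma PU_{k-1}$ and $M_k=f(A_k)$. By (1), for $k\ge1$ and every action $a$,
$$U_k(s)=q_k(s,a)+d_k(s,a)+\epsilon_k(s,a),\qquad d_k:=-A_k+\beta M_{k-1}-E_k.\tag{2}$$
We use two standard consequences of monotonicity. For a constant $\lambda$,
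$$\begin{aligned}\langle\pi,R+\gamma PU\rangle\ge U-\lambda\ &\Longrightarrow\ V^\pi\ge U-H\lambda,\\ \max_a(R+\gamma PU)\le U+\lambda\ &\Longrightarrow\ V^*\le U+H\lambda.\end{aligned}\tag{3}$$

### A.1 Lemmas

Lemmas 1 and 2 hold for any sequence $M_k\in[-c_f,0]$ in place of $f(A_k)$.

**Lemma 1.** *Let $\|\epsilon_k\|_\infty\le1$ and $b=c_f+\log n+1$. Then $|U_k-\max_aq_k|\le b$ for $k\ge1$, and*
$$\|U_k-V^*\|_\infty\le\gamma^k\|U_0-V^*\|_\infty+Hb .$$

*Proof.* Both $V_k-\max_a\Psi_k$ and $E_k$ lie in $[0,\log n]$, and $|\Psi_k-q_k|\le c_f+1$. This gives the first claim. The second follows because the Bellman optimality operator is a $\gamma$-contraction. ∎

**Lemma 2.** *For the exact recursion and $k\ge1$,*
$$\delta_{k+1}\le\gamma\delta_k+\max_s\{E_{k+1}-E_k+T_k\},\qquad T_k:=-\log\big\langle\pi_{k+1},e^{\beta(M_k-M_{k-1})}\big\rangle .$$
*Moreover, $T_k\le\beta\langle\pi_{k+1},M_{k-1}-M_k\rangle$.*

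*Proof.* Fix a state and put $t=U_k-U_{k+1}-\gamma\delta_k-E_{k+1}+E_k$. Subtract (2) at time $k+1$ from (2) at time $k$, and use $q_k-q_{k+1}\le\gamma\delta_k$. For every action,
$$t\le A_{k+1}-A_k+\beta(M_{k-1}-M_k).$$
Hence $\pi_{k+2}\ge e^t\pi_{k+1}e^{\beta(M_k-M_{k-1})}$. Summing over actions gives $t\le T_k$. The last claim is Jensen's inequality. ∎

The next lemma is potential-based shaping (Ng et al., 1999), and follows by substitution in (1).

**Lemma 3.** *Let $\phi$ be a function of the state. Replacing $R$ by $R+\gamma P\phi-\phi$ and $\Psi_0$ by $\Psi_0-\phi$ subtracts $\phi$ from every $\Psi_k$, $U_k$ and $V^\pi$. Policies, drops and losses are unchanged.*

In particular, an initialization that is constant over actions at each state can be turned into $\Psi_0=0$.

**Lemma 4 (trap).** *Assume $\|\epsilon_k\|_\infty\le1$. Fix a state $s_0$ and a number $\delta$ with $J:=\gamma\delta-4b-2\log H>0$. Add a state $s_\star$ that is unreachable from the others. Its action 1 has reward $0$ and moves to $s_0$. Its other actions stay at $s_\star$ with reward $(1-\gamma)\gamma V^*(s_0)-J$. Then, for all sufficiently large $k$,*
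$$U_{k-1}(s_0)-U_k(s_0)\ge\delta\quad\Longrightarrow\quad(V^*-V^{\pi_{k+2}})(s_\star)\ge(H-1)J .$$

*Proof.* Lemma 1 gives $U_k(s_\star)\ge\gamma U_{k-1}(s_0)-b$. For $a\ne1$, therefore,
$$\begin{aligned}\Psi_{k+1}(s_\star,a)-\Psi_{k+1}(s_\star,1)&\ge(1-\gamma)\gamma V^*(s_0)-J+\gamma U_k(s_\star)-\gamma U_k(s_0)-c_f-2\\&\ge\gamma(1-\gamma)(V^*-U_{k-1})(s_0)+\gamma\delta-J-3b .\end{aligned}$$
By Lemma 1, the first term on the last line is at least $-b$ for large $k$. The gap is then at least $2\log H$, so $p:=\pi_{k+2}(1|s_\star)\le H^{-2}$.

Put $W=\gamma V^*(s_0)\le V^*(s_\star)$ and $v=V^{\pi_{k+2}}(s_\star)$. Then $v\le pW+(1-p)\big((1-\gamma)W-J+\gamma v\big)$, so
$$W-v\ge\frac{(1-p)J}{1-\gamma(1-p)}\ge\frac{1-H^{-2}}{H^{-1}+H^{-2}}\,J=(H-1)J .\qquad∎$$

### A.2 Proof of Theorem 1

We use the inequality $\langle\pi,x-\log\pi\rangle\le\mathbb L^1x$, valid for every vector $x$. It gives $E_{k+1}-E_k\le E_{k+1}\le\omega_g$. Together with $M_k\ge A_k$ and Lemma 2, it also gives
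$$T_k\le\beta\langle\pi_{k+1},M_{k-1}-A_k\rangle\le\beta\omega_f .$$
Lemma 2 gives $T_k\le\beta c_f$ directly.

Since $f$ is non-decreasing and 1-Lipschitz, $\beta(M_{k-1}-M_k)\le\max(A_{k-1}-A_k,0)$. By Cauchy–Schwarz,
$$e^{-T_k}\ge\sum_a\frac{\pi_{k+1}(a)^2}{\max\{\pi_k(a),\pi_{k+1}(a)\}}\ge\frac1{\sum_a\max\{\pi_k(a),\pi_{k+1}(a)\}}\ge\frac12 .$$
Let $\varepsilon$ denote the coefficient of $H^2$ in the theorem. Lemma 2 now yields $\limsup_k\delta_k\le H\varepsilon$.

Next, $\Psi_{k+1}\le q_{k+1}$ and $V_{k+1}\ge U_{k+1}$ imply
$$\langle\pi_{k+2},q_{k+1}\rangle\ge V_{k+1}-\log n\ge U_k-\delta_{k+1}-\log n .$$
By (3), $V^{\pi_{k+2}}\ge U_k-H(\delta_{k+1}+\log n)$.

Finally, $U_{k+1}\ge\max_aq_{k+1}-c_f-\log n$ gives
$$\limsup_k\max_s(V^*-U_k)\le H(c_f+\log n).$$
Adding the last two estimates proves the bound. At a fixed point, $\delta_k=0$. ∎

### A.3 Proof of Theorem 2

**Parameters.** For $y\in\mathbb R$, let $p=1/(1+e^y)$ and $\ell(y)=-\log(1-p)$, and write $E(y)=E(\pi^p)$. Define
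$$G(y)=E(y)-\ell(y)+\beta f(-\ell(y)).$$
Choose $\varepsilon'$ with $\varepsilon<\varepsilon'<\min\{\Gamma(f,g),\,3\varepsilon/2\}$. Since $\beta f\ge f$, there is $y_+$ such that $G(y_+)-\varepsilon'$ is bounded below by a positive constant, uniformly in $\beta$. Since $E\le\log n$ and $\ell(y)\to\infty$ as $y\to-\infty$, there is $y_-<y_+$ with $G(y_-)\le-1$ for all $\beta$.

For a large constant $u$, put
$$X=H\varepsilon',\qquad\eta=\frac u{\gamma X},\qquad r=u+y_++\log(n-1)-\beta c_f .$$
Below, $O(1)$ denotes a bound independent of $u,H,\beta,k$ and $\sigma\le1$. The symbol $o(1)$ denotes a quantity that can be made uniformly small by taking $u$ large and $\sigma$ small, and then $H$ large. In particular, $r>0$ and $\eta\le1$.

**The oscillator.** There are two states, $0$ and $1$. Action 1 has reward $0$ and switches state. Every other action has reward $-r$, stays with probability $\eta$, and otherwise switches. Thus $V^*=0$.

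At time $k$, call state $k\bmod2$ *high* and the other state *low*. Define
$$x_k=U_k(\text{high})-U_k(\text{low}),\qquad t_k=y_+-u\,(x_k/X-1).$$
Start from $\Psi_0(1,\cdot)=0$ and $\Psi_0(0,\cdot)=x_0$, with $x_0$ chosen so that $t_0=(y_-+y_+)/2$. For $a\ne1$, the transitions give
$$q_k(s,1)-q_k(s,a)=\begin{cases}r+u+y_+-t_{k-1}&\text{if $s$ is high at time }k,\\ t_{k-1}+\log(n-1)-\beta c_f&\text{if $s$ is low at time }k.\end{cases}\tag{4}$$

**An invariant interval.** We prove by induction that $t_k\in[y_-,y_+]$ for all $k$. Suppose this holds before time $k$, and let $1\le j\le k$.

At the high state, (4) gives $\Psi_j(1)-\Psi_j(a)\ge2u-O(1)$ for $a\neq1$. Since $f(x)\to-c_f$ as $x\to-\infty$,
$$A_j(1)=o(1),\qquad E_j=o(1),\qquad f(A_j(a))=-c_f+o(1).\tag{5}$$

At the low state, all action gaps are $O(1)$, so $A_j=O(1)$. If $j\ge2$, this state was high at time $j-1$. Then (4) and (5) give $\Psi_j(1)-\Psi_j(a)=t_{j-1}+\log(n-1)+o(1)$ for every $a\ne1$. Hence
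$$A_j(1)=-\ell(t_{j-1})+o(1),\qquad E_j=E(t_{j-1})+o(1).\tag{6}$$

Applying (2) to action 1 at both states gives
$$x_j-x_{j-1}=-x_{j-1}/H+d_j(\text{high},1)-d_j(\text{low},1)+o(1).\tag{7}$$
Here $x_{j-1}/H=\varepsilon'+o(1)$, and both $d_j$ terms are $O(1)$. Therefore $t_j-t_{j-1}=O(u/X)=o(1)$. This proves the claim for $k\le2$.

For $k\ge3$, use (5) and (6) at times $k-1$ and $k$, together with $t_{k-1}-t_{k-2}=o(1)$:
$$d_k(\text{high},1)=\beta f(-\ell(t_{k-1}))+o(1),\qquad d_k(\text{low},1)=\ell(t_{k-1})-E(t_{k-1})+o(1).$$
Substituting in (7) yields
$$x_k-x_{k-1}=G(t_{k-1})-\varepsilon'+o(1).$$
The function $G$ is continuous, uniformly in $\beta$. Thus $t$ decreases whenever it is in a fixed small neighborhood of $y_+$, and increases whenever it is in one of $y_-$. Its steps are $o(1)$, so it cannot leave the interval. This completes the induction.

**The loss.** We now have $X\le x_k\le(1+o(1))X$ for all $k$. Lemma 1 gives $(1-\gamma)\|U_k\|_\infty=O(1)$. Let $s$ be the state that is high at time $k-1$, and let $s'$ be the other state. By (2), $U_k(s)=\gamma U_{k-1}(s')+O(1)$, so
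$$U_{k-1}(s)-U_k(s)=x_{k-1}+O(1)\ge X-O(1).$$

Apply Lemma 3 with $\phi=\Psi_0$. The initialization becomes zero, the rewards have size at most $r+x_0=(1+o(1))X$, and $(1-\gamma)\|V^*\|_\infty=O(1)$. Attach a trap to each of the two states, with $\delta=X-O(1)$. The new rewards have size at most $X+O(1)$, so $R_{\max}\le2H\varepsilon$.

At every large time, Lemma 4 applies to one of the two traps. It gives a loss of at least $(1-o(1))H^2\varepsilon'\ge H^2\varepsilon$. ∎

### A.4 Proof of Corollary 1

(a) Since $g\ge-c$ and $f(x)\ge x$,
$$\Gamma(f,g)\ge p\log(m/p)+2\log(1-p)\quad\text{for every }p\in(0,1).$$
For $p\le1/2$, concavity gives $2\log(1-p)\ge-2.8p$.

- If $2m\le e^4$, take $p=me^{-4}$. Then $\Gamma\ge1.2e^{-4}m>\frac1{50}\log(1+m)$.
- If $2m>e^4$, take $p=1/2$. Then $\Gamma\ge0.15\log(2m)>\frac1{50}\log(1+m)$.
- If $m>e$, take $p=1-1/\log m$. Then $\Gamma\ge\log m-1-2\log\log m$.

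Theorem 2 gives both claims.

(b) Substitute $\omega_f=\omega_g=\log(1+m)$ in Theorem 1.

(c) Both functions satisfy $h(x)\ge x/10$, a property preserved by the rescaling. Taking $p=1/4$,
$$\Gamma\ge0.9\,\mathcal H(\pi^{1/4})+1.1\log\tfrac34>0.18+0.225\log(n-1)>\tfrac15\log n .$$
The upper bound follows from Theorem 1 and $\omega_g\le\log n$. ∎

### A.5 Proof of Theorem 3

Here $g=I$, so $U_k=V_k$. Let $z=e^{2\pi i/3}$. Every real 3-periodic sequence can be written as
$$x_k=x^{\rm av}+\operatorname{Re}(\hat xz^k),\qquad\hat x=\tfrac23\sum_{k=0}^2x_kz^{-k},$$
where $x^{\rm av}$ is its mean. Delaying the sequence by one step multiplies $\hat x$ by $z^{-1}$.

**Lemma 5.** *Suppose there are $\varepsilon,D>0$ with the following property. For every $\theta\in\mathbb C$ with $|\theta|=1$, there is a 3-periodic sequence of distributions over actions, with logarithms $A_k\in[-D,0]^n$, such that $d_k=-A_k+\beta f(A_{k-1})$ satisfies*
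$$\operatorname{Re}\big(\bar\theta\,\hat d(a)\big)\ge4\varepsilon\quad\text{for every }a.$$
*Then the conclusion of Theorem 3 holds for this $\beta$ and $\varepsilon$, with $\gamma_0$ and $C$ depending only on $\varepsilon,D,c_f,n$.*

*Proof.* Note that $|d_k|\le D$ and $|\hat d|\le2D$. Choose a multiple $N\ge6$ of 3 with $2\pi D/N\le\varepsilon$. Put $X=H\varepsilon$ and $\theta_j=e^{2\pi ij/N}$. Let $A_k(j,\cdot)$ and $d_k(j,\cdot)$ be the sequences supplied for $\theta_j$.

*Transitions.* Let $K$ be the regular polygon with vertices $X\theta_j$. It is defined by $\operatorname{Re}(\bar\nu\xi)\le X\cos(\pi/N)$, where $\nu$ ranges over its unit edge normals. We claim that, for large $H$,
$$X\theta_j-\hat d(j,a)\in\gamma^2K .$$
For the two edges meeting at $X\theta_j$, we have $|\nu-\theta_j|\le\pi/N$. Thus $\operatorname{Re}(\bar\nu\hat d)\ge3\varepsilon\ge(1-\gamma^2)X$, which gives the required inequality. For the other edges, it suffices that $X\cos(3\pi/N)+2D\le\gamma^2X\cos(\pi/N)$, which holds for large $H$.

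Since $z^{-1}K=K$, there are distributions $\mu(\cdot|j,a)$ with
$$X\theta_j-\hat d(j,a)=\gamma^2z^{-1}\sum_l\mu(l|j,a)\,X\theta_l .$$
Put $v_k(j)=\operatorname{Re}(X\theta_jz^k)$ and $R(j,a)=-d^{\rm av}(j,a)$. For every $k$, the last identity gives
$$v_k(j)+A_k(j,a)=R(j,a)+\gamma^2\sum_l\mu(l|j,a)\,v_{k-1}(l)+\beta f(A_{k-1}(j,a)).\tag{8}$$

*The MDP and its initialization.* Use states $1,\dots,N$ and two further states $o_\pm$. The pair $(j,a)$ has reward $R(j,a)$. It moves according to $\mu$ with probability $\gamma$, and into $\{o_+,o_-\}$ with probability $1/H$. Every action at $o_\pm$ has reward $-\log n-\beta f(-\log n)$ and moves to $o_+$ or $o_-$ with equal probability.

Start with uniform policies and with values
$$V_0(j)=v_0(j),\qquad V_0(o_\pm)=\pm Hc_f/\gamma .$$
Then $V_k(o_\pm)=0$ for all $k\ge1$. Split the probability $1/H$ between $o_+$ and $o_-$ so that their contribution to $\gamma PV_0$ at $(j,a)$ equals
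$$\beta f(A_0(j,a))-\beta f(-\log n)\in[-c_f,c_f].$$
This corrects the first update for the uniform initial policy. By (8) and induction, $\Psi_k(j,a)=v_k(j)+A_k(j,a)$, and hence $V_k(j)=v_k(j)$, for all $k\ge1$.

*The loss.* At the three states with $\theta_j\in\{1,z,z^2\}$, the values cycle through $X,-X/2,-X/2$ in different phases. One of them drops by $3X/2$ at every iteration. Apply Lemma 3 with $\phi=\Psi_0$, and attach a trap to each of these states. There are $N+5$ states, and all rewards are $O(H)$. Lemma 4 gives a loss of at least
$$(H-1)\big(\tfrac32\gamma X-4b-2\log H\big)\ge H^2\varepsilon$$
at every large time, once $H$ is large. ∎

It remains to verify the hypothesis of Lemma 5, uniformly in $\beta\in[1/2,1)$.

**Case (i).** We first find a full-support distribution $\pi$ such that $f$ is differentiable at every $\log\pi_a$ and the slopes $s_a=f'(\log\pi_a)$ are not all equal.

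Give the first two actions probabilities $e^x,e^y$ with $e^x+e^y<1$, and divide the remainder equally among the others. Since $f$ is Lipschitz, differentiability holds for almost every $(x,y)$. Suppose $f'(x)=f'(y)$ for almost every such pair. For any $x_0<0$, Fubini's theorem lets us fix a suitable $y$ with $e^y<1-e^{x_0}$ and conclude that $f'$ is almost everywhere constant on $(-\infty,x_0)$. Then $f$ is linear, contradicting $0<c_f<\infty$. So the required $\pi$ exists.

The argument of
$$1-\beta sz^{-1}=1+\tfrac12\beta s+\tfrac{\sqrt3}2\,i\beta s$$
is strictly increasing in $s\in[0,1]$ and lies in $[0,\pi/6]$. Hence the numbers $w_a=\pi_a/(1-\beta s_az^{-1})$ span $\mathbb C$ over $\mathbb R$. We can therefore choose real $\lambda_a$ with
$$\sum_aw_a(1+i\lambda_a)=0 .$$
Using only two actions with distinct slopes, we can make the $\lambda_a$ continuous in $\beta\in[1/2,1]$, and thus bounded.

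For small $\rho>0$, define
$$\xi_a=-\frac{\theta(1+i\lambda_a)}{1-\beta s_az^{-1}},\qquad e^{A_k(a)}=\pi_a\big(1+\rho\operatorname{Re}(\xi_az^k)\big).$$
These are distributions because $\sum_a\pi_a\xi_a=0$. Expanding as $\rho\to0$,
$$\hat d(a)=-\rho(1-\beta s_az^{-1})\xi_a+o(\rho)=\rho\,\theta(1+i\lambda_a)+o(\rho),$$
uniformly in $\theta$ and $\beta$. For a fixed small $\rho$, this gives $\operatorname{Re}(\bar\theta\hat d(a))\ge\rho/2$, as required.

**Case (ii).** Let $\varphi=\arg(1-\beta z^{-1})$. For $\beta\ge1/2$, we have $\varphi>19^\circ$, so $\sin(\varphi/2)>0.16$. Put
$$L=\tfrac14\min(1,m),\qquad\rho=0.01,\qquad\zeta=\theta e^{-i(\pi+\varphi)/2},\qquad\ell_k=L\big(1+\rho\operatorname{Re}(\zeta z^k)\big).$$
Use the distributions $\pi^{p_k}$ with $p_k=1-e^{-\ell_k}$. Action 1 is never clipped, since $\ell_k<\log2\le c$. All other actions are always clipped, since $p_k\le\ell_k\le m$.

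For action 1, $d_k(1)=\ell_k-\beta\ell_{k-1}$. Thus $\hat d(1)=\rho L(1-\beta z^{-1})\zeta$, and
$$\operatorname{Re}(\bar\theta\hat d(1))=\rho L\,|1-\beta z^{-1}|\sin(\varphi/2)\ge4\cdot10^{-4}\min(1,m).$$

For $a\ne1$, $d_k(a)$ equals $-\log p_k$ plus a constant. The function $t\mapsto\log(1-e^{-L(1+t)})$ has derivative $\kappa=L/(e^L-1)\ge1/2$ at zero. Its second derivative has magnitude at most 4 on $|t|\le1/2$. Hence $|\hat d(a)+\rho\kappa\zeta|\le4\rho^2$, and
$$\operatorname{Re}(\bar\theta\hat d(a))\ge\rho\kappa\sin(\varphi/2)-4\rho^2\ge4\cdot10^{-4}.$$
Lemma 5 therefore applies with $\varepsilon=10^{-4}\min(1,m)$. ∎

### A.6 Proof of Theorem 4

Since $ne^{-c}<1$, the normalizer $\nu\in(0,1]$ exists, and at least one coordinate of $\tilde\pi$ exceeds $e^{-c}$. Summing the coordinates gives $1\le\nu+m$, so $\tilde\pi\ge(1-m)\pi$. The Karush–Kuhn–Tucker conditions show that $\tilde\pi$ maximizes $\langle\pi,\log\mu\rangle$ over distributions $\mu$ with all entries at least $e^{-c}$.

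Put $M_k=\log\tilde\pi_{k+1}\in[-c,0]$. The maximizing property gives $\langle\pi_{k+1},M_{k-1}-M_k\rangle\le0$. Since $E_k=0$, Lemma 2 yields $\delta_{k+1}\le\gamma\delta_k$. The decreases of $V_k$ are thus summable, and $V_k$ is bounded by Lemma 1. Therefore $V_k$ converges to some $\tilde V$, and $\Psi_k$ and $A_k$ are bounded. Write $\tilde q=R+\gamma P\tilde V$.

From $M_k\ge A_k+\log(1-m)$, we obtain
$$A_{k+1}\ge q_{k+1}-V_{k+1}+\beta A_k+\beta\log(1-m).$$
Taking lower limits at each state-action pair,
$$0\ge(1-\beta)\liminf_kA_k\ge\tilde q-\tilde V+\beta\log(1-m).$$
By (3), $V^*\le\tilde V+H\beta\log\frac1{1-m}$.

Finally, $\tilde\pi_{k+1}$ is a distribution, so $\langle\pi_{k+2},M_k\rangle\le-\mathcal H(\pi_{k+2})$. Consequently,
$$V_{k+1}=\langle\pi_{k+2},q_{k+1}+\beta M_k\rangle+\mathcal H(\pi_{k+2})\le\langle\pi_{k+2},q_{k+1}\rangle+(1-\beta)\log n .$$
By (3) and the convergence of $V_k$,
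$$V^{\pi_{k+2}}\ge\tilde V-H(1-\beta)\log n-o(1)\quad\text{as }k\to\infty .$$
Combining this with the bound on $V^*$ proves the theorem. ∎
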